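\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\po}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cqfd}{\hfill{$\Box$}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}

\title{A sharp threshold for estimating Species Richness\\ when the low counts are corrupted}
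\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study species richness estimation in the nonparametric Poisson mixture model when the numbers of species seen $1,\dots,\tau$ times are deleted or arbitrarily altered. Suppose that there are at most $k$ species, each with expected abundance at least $b$. We find an explicit critical abundance $b_*$ with the following property, for any fixed $\delta>0$ and as $\tau\to\infty$. If $b\ge(1+\delta)b_*$, the number of species can be estimated with error $o(k)$. If $b\le(1-\delta)b_*$, no estimator has an asymptotically smaller worst-case error than the constant guess $k/2$. The critical abundance is equivalent to $\tau^2/\log k$ when $\tau\ll\log k$ and to $\tau$ when $\tau\gg\log k$, and it follows a trigonometric curve in between. When $1/\log k\ll b\ll\log k$ and $\tau/\sqrt{b\log k}$ tends to a limit smaller than $1$, we also obtain the exact exponent of the minimax error. This exponent is attained by an estimator that uses $b$ and $k$ but not $\tau$.
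\end{abstract}

\section{Introduction}

In the species richness problem, individuals are sampled from a community of $N$ species, and $N$ is to be inferred from the frequency counts $n_1,n_2,\dots$, where $n_x$ is the number of species seen exactly $x$ times. Classical estimators \citep{Ch84,ChL92} and moment bounds \citep{ML07} rely mostly on the first few of these counts. A minimax theory is available for this problem and for the related prediction problem \citep{VV11,WY19,OSW16,PW19}. It assumes that the counts are correctly recorded.

\citet{KOG17} gave a formal model for distrusting part of the data. They place an arbitrary nuisance distribution on the counts above a threshold $\tau$, and they point out that it can be read as a corruption. In sequencing data, the doubtful counts lie on the other side of the threshold. Reading errors create spurious species that are seen only a few times, and the filters that remove them also remove true rare species. The existing remedies refit or impute the low counts \citep{BBAF12,ChiuChao16,Wi16,BKH19}. After observing the variance of such a procedure, \citet{Wi16} described estimation without a reliable singleton count as ``essentially impossible''. We know of no result that says how many low counts can be lost, or what their loss costs. This paper addresses both questions. Writing $k$ for an upper bound on $N$ and $b$ for a lower bound on the expected abundances, our contributions are the following.

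\begin{itemize}
\item We locate the boundary of consistent estimation when $n_1,\dots,n_\tau$ are arbitrary and $\tau\to\infty$, at any speed relative to $k$. The normalized minimax error jumps from the trivial value $1/2$ to $0$ as $b$ crosses an explicit level $b_*$ (Theorem~\ref{thm:transition}). For a fixed $b$, the number of counts that can be lost is asymptotically $\sqrt{b\log k}$.

\item We show that $b_*$ keeps its meaning when nothing is assumed about the abundances. Up to an error that is exponentially small in $\tau$, one estimator counts all the species with expected abundance above $(1+\delta)b_*$ and none of those below $(1-\delta)b_*$ (Theorem~\ref{thm:nofloor}).

\item For $1/\log k\ll b\ll\log k$ and $\tau/\sqrt{b\log k}\to\rho<1$, we compute the exact exponent of the minimax error (Theorem~\ref{thm:exponent}). In particular, losing the singletons, or any $o(\sqrt{b\log k})$ first counts, does not change this exponent.

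\item In the same regime, and with $b$ and $k$ known, we prove that a data-driven choice of the threshold attains the exact exponent.
\end{itemize}

\section{Model and Estimator}

\subsection{Problem Statement}

Each of the $N$ species has a rate $\lambda_i\ge0$, and the rates are drawn independently from an unknown distribution $\nu$. Given the rates, the abundances $X_1,\dots,X_N$ are independent and $X_i$ is Poisson with mean $\lambda_i$. For a signed measure $\mu$ on $\R_+$ we write
$$
P_x(\lambda)=\frac{e^{-\lambda}\lambda^x}{x!},\qquad f_\mu(x)=\int P_x(\lambda)\ud\mu(\lambda),
$$
so that $X_i$ has distribution $f_\nu$. The frequency counts are $n_x=\sum_{i=1}^N\ind\{X_i=x\}$, and $n_0$ is not observed.

If $\nu$ is unrestricted, no informative upper confidence limit for $N$ exists, even with perfect data \citep{ML07}. We consider two responses to this fact. The first is to assume that all the rates are at least $b>0$. The second is to assume nothing, and to ask about the number of species above a given level,
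$$
N(\ell)=\sum_{i=1}^N\ind\{\lambda_i\ge\ell\}.
$$
Throughout, $k\ge2$ is an integer that sets the scale of $N$, and $L=\log k$.

\subsection{Lower Truncation Model}

The abundance distribution of \citet{KOG17} is $qR_\theta+(1-q)F$, with $R_\theta$ parametric and $F$ an arbitrary distribution on $\{\tau+1,\tau+2,\dots\}$. We move the nuisance to $\{1,\dots,\tau\}$. It no longer represents real species, and it may remove observations as well as add them. We also drop the parametric assumption.

\begin{df}
A \emph{$\tau$-corruption} is a rule that outputs nonnegative integers $(\tilde n_x)_{x\ge1}$ with $\tilde n_x=n_x$ for all $x>\tau$. It may be randomized and may depend on the sample and on the parameters.
\end{df}

Estimators are functions of $(\tilde n_x)_{x\ge1}$. The normalized minimax error is
\begin{equation}\label{eq:risk}
\Risk_k(b,\tau)=\inf_{\hat N}\ \sup\ \frac{\E|\hat N-N|}{k},
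\end{equation}
where the supremum is over $0\le N\le k$, distributions $\nu$ on $[b,\infty)$, and $\tau$-corruptions. The choice $\hat N=k/2$ shows that $\Risk_k(b,\tau)\le1/2$.

Our lower bounds use only the corruption that sets $\tilde n_x=0$ for $x\le\tau$, which describes a filter. Raising each of these counts to $k$ leaves the same information. The lower bounds therefore also hold when the corruption can only add spurious species.

\subsection{Estimator of the Number of Species}\label{sec:estimator}

To an entire function $g$ we attach the weights $g_x$ defined by $g=\sum_{x\ge0}g_xP_x$, and the estimator
\begin{equation}\label{eq:Ng}
\hat N_g=\sum_{x>\tau}(1-g_x)\,\tilde n_x .
\end{equation}

\begin{prop}\label{prop:weights}
Let $g$ be entire.
\begin{itemize}
\item[$(i)$] If $g(\lambda)=1+O(\lambda^{\tau+1})$ at the origin, then under every $\tau$-corruption $\hat N_g=N-\sum_{i=1}^Ng_{X_i}$, and $\E[g_{X_i}\mid\lambda_i]=g(\lambda_i)$.
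\item[$(ii)$] If $s\ge0$ and $|g(w^2)|\le e^{s|\Im w|}$ for all $w\in\C$, then $\sup_x|g_x|\le e(1+s)e^{s^2/8}$.
\end{itemize}
\end{prop}

Flatness of $g$ at the origin thus makes the estimator insensitive to the corruption. The bias is small when $g$ is small at the true rates. The fluctuations are $o(k)$ when $w\mapsto g(w^2)$ is bounded on $\R$ and has exponential type somewhat below $2\sqrt L$.

Here is our choice of $g$ when $b$ is known and $k\ge100$. Set
\begin{equation}\label{eq:a}
\sigma_0=2\sqrt{L-3\log L+4b}-4\sqrt b,\qquad a=\sigma_0\sqrt b,
\end{equation}
and let $\mathcal T$ be the set of integers $t$ with $0\le t<a/2$. For $t\in\mathcal T$, let $\gamma_t$ be a signed measure on $[0,a]$ of least total variation among those that satisfy
\begin{equation}\label{eq:LP}
\int\left\{s^je^s+(-s)^je^{-s}\right\}\ud\gamma_t(s)=\ind\{j=0\},\qquad j=0,\dots,t.
\end{equation}
This is a linear program with $t+1$ constraints. We define the entire function
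$$
g^{(t)}(\lambda)=2\int\cosh\left(s\sqrt{1-\lambda/b}\right)\ud\gamma_t(s),
$$
and we let $\hat N_t$ be the estimator \eqref{eq:Ng} built from $g^{(t)}$ with threshold $t$. Its accuracy is described by the function
\begin{equation}\label{eq:psi}
\psi(\rho)=\sup_{0\le s<1}\,(s-\rho\artanh s)=\sqrt{1-\rho}-\rho\artanh\sqrt{1-\rho},
\end{equation}
which decreases continuously from $\psi(0)=1$ to $\psi(1)=0$. Put
$$
\eps_t=\frac{2}{\exp\{a\psi(2t/a)\}-1}.
$$

\begin{prop}\label{prop:floor}
For $k\ge100$, $b>0$ and $t\in\mathcal T$, the measure $\gamma_t$ exists, $g^{(t)}(\lambda)=1+O(\lambda^{t+1})$, and
$$
\sup_{\lambda\ge b}|g^{(t)}(\lambda)|\le\eps_t,\qquad \sup_x|g^{(t)}_x|\le 9\eps_t\sqrt k/L .
$$
\end{prop}

When no lower bound on the rates is available, or when $\tau$ is of order $L$, we use a second function $g$ that approximates a step. It is constructed in Section~\ref{sec:proof-nofloor}.

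\subsection{Relationship to Other Estimators}

The simplest robust estimator is $\sum_{x>\tau}\tilde n_x$, the number of species that pass the filter. For large $\tau$ it misses almost all the species with rate below $(1-\delta)\tau$. We shall see that it has the optimal threshold, to first order, only when $\tau\gg L$.

The closest earlier result is that of \citet{WY19}, for uncorrupted samples of size $n$ from a distribution whose nonzero masses are at least $1/k$. With $b=n/k$ and $1/L\ll b\ll L$, they show that the minimax error is $\exp\{-\Theta(\sqrt{bL})\}$, using Chebyshev polynomials. Our function $g^{(0)}(\lambda)=\cos(\sigma_0\sqrt{\lambda-b})/\cosh a$ is the entire analogue of their polynomial. \citet{CMN20} extend their approach to a different kind of error, the random duplication of individuals.

The square in the threshold $\tau^2/L$ has a precedent in approximation theory. \citet{Lo77} proved that polynomials of degree $n$ that are uniformly bounded on $[0,1]$ and vanish to order $\theta n$ at the origin tend to zero on $[0,\theta^2)$. In our problem the degree is not limited, and the constraint comes from the sampling noise. We turn this constraint into an external field and use ideas from weighted potential theory \citep{MS85,ST97,BR99}. The passage from linear estimators to lower bounds by duality follows \citet{DL91} and \citet{PW19}. The facts that we need from these works are reproved in the appendix.

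\subsection{Choice of $\tau$ via Model Selection}

The number of corrupted counts is usually unknown. \citet{KOG17} select their threshold by a heuristic comparison of estimators. We use the comparison rule of \citet{Le90}:
$$
\hat\tau=\min\left\{t\in\mathcal T:\ |\hat N_t-\hat N_{t'}|\le4k\eps_{t'}\ \text{ for all } t'\in\mathcal T,\ t'>t\right\}.
$$
The largest element of $\mathcal T$ always qualifies. We denote by $\hat N_{\rm ad}$ the projection of $\hat N_{\hat\tau}$ onto $[0,k]$. This estimator depends on $b$ and $k$, but not on $\tau$.

\section{Analysis of the Estimator}

\subsection{The critical abundance}

Define a function $B$ on $(0,\infty)$ by the parametrization
\begin{equation}\label{eq:curve}
u=\frac{\vartheta+\sin\vartheta\cos\vartheta}{2\pi\cos^2\vartheta},\qquad
B(u)=\left(\frac{\vartheta}{\pi\cos\vartheta}\right)^2,\qquad 0<\vartheta<\frac\pi2 .
\end{equation}
The first expression increases from $0$ to $\infty$, so $B$ is well defined and continuous.

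\begin{df}
The \emph{critical abundance} is $b_*=b_*(\tau,L)=L\,B(\tau/L)$.
\end{df}

Since $2\vartheta^2/\pi<\vartheta$, we have $B(u)<u$, that is $b_*<\tau$. Expanding \eqref{eq:curve} at both ends gives $B(u)\sim u^2$ as $u\to0$ and $B(u)=u-\frac2\pi\sqrt u+O(1)$ as $u\to\infty$. Hence
$$
b_*\sim\frac{\tau^2}{\log k}\quad\text{if }\tau\ll\log k,\qquad\qquad b_*\sim\tau\quad\text{if }\tau\gg\log k .
$$

\subsection{Consistency and Optimality}

Our main result holds for all values of $k$ and $\tau$, and it is informative as soon as $\tau$ is large.

\begin{theo}\label{thm:transition}
For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, such that for all $k\ge2$, $\tau\ge1$ and $b>0$:
\begin{itemize}
\item[$(i)$] if $b\ge(1+\delta)b_*$, then $\Risk_k(b,\tau)\le Ce^{-c\tau}$;
\item[$(ii)$] if $b\le(1-\delta)b_*$, then $\Risk_k(b,\tau)\ge\frac12-Ce^{-c\tau}$.
\end{itemize}
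\end{theo}

The transition is all-or-nothing. Below $b_*$ the data cannot separate a community of almost $k$ species from one of $o(k)$ species. Part $(i)$ is a special case of the next statement, in which neither $N$ nor the rates are restricted.

\begin{theo}\label{thm:nofloor}
For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, with the following property. Let $k\ge2$, $\tau\ge1$ and $\eps=Ce^{-c\tau}$. There is an estimator $\hat N$ of the form \eqref{eq:Ng}, depending only on $(k,\tau,\delta)$, such that for every $N$, all fixed rates $\lambda_1,\dots,\lambda_N\ge0$ and every $\tau$-corruption, with probability at least $1-\eps$,
$$
N\big((1+\delta)b_*\big)-\eps\max(N,k)\ \le\ \hat N\ \le\ N\big((1-\delta)b_*\big)+\eps\max(N,k).
$$
\end{theo}

\begin{remark}
The right-hand inequality yields a lower confidence limit for $N$ that is valid for every community. The left-hand inequality shows that this limit accounts for the species above $(1+\delta)b_*$, up to the error term. By Theorem~\ref{thm:transition}$(ii)$, no valid limit can do the same with $(1-\delta)b_*$ when $\tau$ is large.
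\end{remark}

We finally determine how the error deteriorates as more counts are lost.

\begin{theo}\label{thm:exponent}
\begin{itemize}
\item[$(i)$] There is an absolute constant $k_0$ such that, for $k\ge k_0$, $b>0$ and $0\le\tau<a/2$, with $a$ as in \eqref{eq:a},
$$
\sup\frac{\E|\hat N_{\rm ad}-N|}{k}\le\frac{14}{\exp\{a\psi(2\tau/a)\}-1},
$$
the supremum being that of \eqref{eq:risk}.
\item[$(ii)$] Let $k\to\infty$ with $b\log k\to\infty$, $b/\log k\to0$ and $\tau/\sqrt{b\log k}\to\rho\in[0,1)$. Then
$$
\Risk_k(b,\tau)=\exp\left\{-\big(2\psi(\rho)+o(1)\big)\sqrt{b\log k}\right\},
$$
and the worst-case error of $\hat N_{\rm ad}$ has the same expression.
\end{itemize}
\end{theo}

\section{Examples}

\paragraph{The critical curve.}
Table~\ref{tab:curve} evaluates \eqref{eq:curve} at a few points. The last line compares the rates that can be counted with the rates $\lambda\approx\tau$ that begin to pass the filter.

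\begin{table}[!ht]
\centering
\caption{The critical abundance.\label{tab:curve}}
\begin{tabular}{lccccc}
$\vartheta$ & $\pi/12$ & $\pi/6$ & $\pi/4$ & $\pi/3$ & $5\pi/12$\\
\hline
$\tau/\log k$ & $0.087$ & $0.203$ & $0.409$ & $0.942$ & $3.70$\\
$b_*/\log k$ & $0.0074$ & $1/27$ & $1/8$ & $4/9$ & $2.59$\\
$b_*/\tau$ & $0.085$ & $0.18$ & $0.31$ & $0.47$ & $0.70$\\
\hline
\end{tabular}
\end{table}

\paragraph{Spurious singletons.}
In the regime of Theorem~\ref{thm:exponent}$(ii)$, the thresholds $\tau=0$ and $\tau=1$ both give $\rho=0$, and so the same exponent. The instability reported by \citet{Wi16} is therefore not an obstruction at this scale. It may still be severe in finite samples, since the theorem does not control lower-order factors.

\paragraph{A fixed mixing distribution.}
Let $\nu$ be any distribution on $(0,\infty)$, let $N/k$ stay bounded away from zero, and let $\tau\to\infty$ with $\tau=o(\sqrt{\log k})$. Then $b_*\to0$, and Theorem~\ref{thm:nofloor} gives $\hat N/N\to1$ in probability. Yet the proportion of species whose count is left intact tends to zero.

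\paragraph{Thresholded histograms.}
Draw a Poisson number of items, with mean $n$, from a distribution whose nonzero masses are at least $1/k$, and suppress each value seen at most $\tau$ times. If $1\ll\tau\ll\log k$, Theorem~\ref{thm:nofloor} shows that $n=(1+\delta)\tau^2k/\log k$ suffices to estimate the support size within $o(k)$. This sample size is $o(k)$ when $\tau=o(\sqrt{\log k})$. We claim no converse here, because our lower bounds do not fix the sum of the rates.

\section{Conclusion}

We have determined when species richness can be estimated if the first $\tau$ frequency counts carry no information. The answer is the curve \eqref{eq:curve}. Since rates are proportional to sampling effort, the effort needed to make up for the lost counts grows like $\tau^2$ while $\tau\ll\log k$, and like $\tau$ when $\tau\gg\log k$. For $1/\log k\ll b\ll\log k$, the optimal exponent is explicit and is reached without knowing $\tau$.

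Several questions remain. We have not described the critical window around $b_*$, nor the exact exponent when $b$ is of order $\log k$. The corrupted counts could form an arbitrary unknown set instead of an initial segment. Finally, we have neither optimized the constants nor tested the estimators on data.

\appendix

\section{Proofs}

We write $\|\mu\|$ for the total variation norm of a signed measure. We often use the identity $|z|-\Re z=2(\Im w)^2$ for $z=w^2$.

\subsection{Proof of Proposition~\ref{prop:weights}}

In case $(i)$ we have $\sum_xg_x\lambda^x/x!=e^\lambda g(\lambda)=e^\lambda+O(\lambda^{\tau+1})$, so $g_x=1$ for $0\le x\le\tau$. Thus $\hat N_g=\sum_{x\ge0}(1-g_x)n_x=N-\sum_ig_{X_i}$. The formula for the expectation is the definition of the weights.

For $(ii)$, note that $|g_0|\le1$. For $x\ge1$, apply Cauchy's formula to $e^zg(z)$ on the circle $z=xe^{i\phi}$. With $y=\sqrt x\,|\sin(\phi/2)|$ and $x!\le e\,x^{x+1/2}e^{-x}$, this gives
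$$
|g_x|\le\frac{e\sqrt x}{2\pi}\int_{-\pi}^{\pi}e^{-2y^2+sy}\ud\phi .
$$
We have $y\ge\sqrt x|\phi|/\pi$. The set where $y\le s$ therefore has measure at most $2\pi s/\sqrt x$, and the integrand is at most $e^{s^2/8}$ there. Elsewhere the integrand is at most $e^{-y^2}\le e^{-x\phi^2/\pi^2}$. Hence $|g_x|\le e(se^{s^2/8}+\sqrt\pi/2)$. \cqfd

\subsection{Proof of Proposition~\ref{prop:floor}}

Let $V$ be the space of functions $v(u)=e^{-u}p(u)$ with $p$ a real polynomial of degree at most $t$. For $u>2t$ put $J(u)=u\psi(2t/u)$. By \eqref{eq:psi}, $J(2t+)=0$ and $J'(u)=\sqrt{1-2t/u}$. We claim that
\begin{equation}\label{eq:laguerre}
|v(u)|\le e^{-J(u)}\max_{[0,2t]}|v|\qquad\text{for } u>2t,\ v\in V.
\end{equation}
This is clear if $t=0$. If $t\ge1$, take the branch $\sqrt{z(z-2t)}\sim z$ on $\C\setminus[0,2t]$ and set
$$
\mathcal J(z)=\Re\sqrt{z(z-2t)}-t\log\left|\frac{z-t+\sqrt{z(z-2t)}}{t}\right| .
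$$
This function is harmonic off $[0,2t]$, tends to $0$ on that segment, and equals $\Re z-t\log|z|+O(1)$ at infinity. Differentiation shows that $\mathcal J=J$ on $(2t,\infty)$. So $\log|v|+\mathcal J$ is subharmonic and bounded above off $[0,2t]$, and the maximum principle gives \eqref{eq:laguerre}.

Write $J=J(a)$ and $Tv(s)=v(a-s)+v(a+s)$ for $s\in[0,a]$. By \eqref{eq:laguerre}, $|v(u)|\le e^{-J}\max_{[0,a]}|v|$ for all $u\ge a$. Therefore
$$
\max_{[0,a]}|Tv|\ge(1-e^{-J})\max_{[0,a]}|v|,\qquad |v(a)|\le\frac{\max_{[0,a]}|Tv|}{e^J-1}.
$$
By the Hahn--Banach and Riesz theorems, there is a measure $\gamma$ on $[0,a]$ with $\|\gamma\|\le1/(e^J-1)$ and $\int Tv\ud\gamma=v(a)$ for all $v\in V$. The choice $v(u)=(a-u)^je^{a-u}$ shows that $\gamma$ satisfies \eqref{eq:LP}. By weak compactness a minimizer $\gamma_t$ exists, and $2\|\gamma_t\|\le\eps_t$.

The constraints \eqref{eq:LP} say that $2\int\cosh(sz)\ud\gamma_t(s)=1+O((z-1)^{t+1})$ at $z=1$. This gives the flatness of $g^{(t)}$. For $\lambda\ge b$ the number $\sqrt{1-\lambda/b}$ is imaginary, so $|g^{(t)}(\lambda)|\le\eps_t$.

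For $\zeta=1-w^2/b$ we have $2(\Re\sqrt\zeta)^2=|\zeta|+\Re\zeta\le2+2(\Im w)^2/b$. Hence $|g^{(t)}(w^2)|\le\eps_te^{a}e^{\sigma_0|\Im w|}$. By \eqref{eq:a},
\begin{equation}\label{eq:budget}
a+\sigma_0^2/8=(L-3\log L)/2 .
\end{equation}
In particular $\sigma_0\le2\sqrt L$, and Proposition~\ref{prop:weights}$(ii)$ gives $|g^{(t)}_x|\le\eps_t\,e(1+2\sqrt L)\sqrt k\,L^{-3/2}\le9\eps_t\sqrt k/L$. \cqfd

\subsection{Weighted polynomials and the critical abundance}\label{sec:potential}

Fix $\sigma>0$ and an integer $d\ge1$, and set
$$
Q(\xi)=\tfrac18(\xi^2-\sigma^2)_+,\qquad\xi\in\R .
$$
This field is suggested by Proposition~\ref{prop:weights}$(ii)$. When $\sigma=2\sqrt L$, a frequency $\xi$ in the function $g(w^2)$ contributes about $1$ to the normalized bias and about $e^{(\xi^2-\sigma^2)/8}$ to the normalized noise. The larger of the two is $e^{Q(\xi)}$.

Let
$$
\G_r(z)=\log\left|\frac zr+\sqrt{\frac{z^2}{r^2}-1}\right|=\arcosh\frac{|z-r|+|z+r|}{2r}
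$$
be the Green function of $\C\setminus[-r,r]$ with pole at infinity. The second expression and convexity show that $\G_r(z)$ is nonincreasing in $r$, and that
\begin{equation}\label{eq:green-lower}
\G_r(z)\ge\arsinh(|\Im z|/r),\qquad e^{\G_r(z)}\ge\max(1,|z|/r).
\end{equation}
Since $\G_r$ vanishes on $[-r,r]$ and $|\nabla\G_r(z)|=|z^2-r^2|^{-1/2}$, integration along a vertical segment gives
\begin{equation}\label{eq:green-upper}
\G_r(z)\le|\Im z|\big/\sqrt{r^2-|z|^2}\qquad\text{for }|z|<r.
\end{equation}

For $r\ge\sigma$ let $\vartheta_r=\arccos(\sigma/r)$ and
$$
m(r)=\frac{r^2}{4\pi}(\vartheta_r+\sin\vartheta_r\cos\vartheta_r),\qquad\text{so that}\qquad m'(r)=\frac r{2\pi}(\vartheta_r+\cot\vartheta_r).
$$
Define $A>\sigma$ by $m(A)=d$, and put
$$
U(z)=\int_\sigma^A\G_r(z)\ud m(r),\qquad\omega=\int_\sigma^A\frac{\ud m(r)}{r},\qquad\|p\|_Q=\max_{[-A,A]}|p|e^{-Q}.
$$
The number $A$ is the Mhaskar--Rakhmanov--Saff number of $Q$, and the formula for $U$ is of the type given by \citet{BR99}. Note that $A/\sigma$ is an increasing function of $d/\sigma^2$.

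\begin{lem}\label{lem:potential}
\begin{itemize}
\item[$(i)$] $\omega^2=b_*(d/2,\sigma^2/4)$ and $d/A\le\omega\le d/\sigma$.
\item[$(ii)$] $U=Q$ on $[-A,A]$, and $U\le Q$ on $\R$.
\item[$(iii)$] If $p$ is a polynomial of degree at most $d$, $0<\eta\le1/2$ and $|z|\le\eta\sigma$, then $|p(z)|\le\|p\|_Q\,e^{(1+\eta)\omega|\Im z|}$.
\end{itemize}
\end{lem}

\paragraph{Proof}
The derivative of $r\vartheta_r$ is $\vartheta_r+\cot\vartheta_r$, so $\omega=A\vartheta_A/(2\pi)$. Substituting $A=\sigma/\cos\vartheta_A$ here and in $m(A)=d$ gives \eqref{eq:curve} with $u=2d/\sigma^2$ and $B(u)=4\omega^2/\sigma^2$. The two inequalities in $(i)$ follow from $\sigma\le r\le A$.

For $x>\sigma$, the substitution $v=r^2$, preceded in the second case by an integration by parts, gives
$$
\int_\sigma^x\frac{r\cot\vartheta_r}{\sqrt{x^2-r^2}}\ud r=\frac{\pi\sigma}2,\qquad
\int_\sigma^x\frac{r\vartheta_r}{\sqrt{x^2-r^2}}\ud r=\frac\sigma2\int_{\sigma^2}^{x^2}\sqrt{\frac{x^2-v}{v-\sigma^2}}\,\frac{\ud v}v=\frac\pi2(x-\sigma).
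$$
Thus $\int_\sigma^x(x^2-r^2)^{-1/2}\ud m(r)=x/4$. Integrating in $x$, we get $\int_\sigma^{\xi}\G_r(\xi)\ud m(r)=Q(\xi)$ for $\xi\ge\sigma$. As $\G_r(\xi)=0$ for $r\ge|\xi|$, this proves $(ii)$.

The function $U$ is continuous, harmonic off $[-A,A]$, and equal to $d\log|z|+O(1)$ at infinity. The maximum principle for $\log|p|-U$ and $(ii)$ give $|p|\le\|p\|_Qe^U$ on $\C$. For $|z|\le\eta\sigma$, \eqref{eq:green-upper} gives $U(z)\le\omega|\Im z|/\sqrt{1-\eta^2}\le(1+\eta)\omega|\Im z|$. \cqfd

\bigskip

Part $(iii)$ says that weighted polynomials of degree $d$ have local frequency at most about $\omega$ near the origin. Conversely, they approximate every lower frequency on the whole line.

\begin{lem}\label{lem:approx}
Fix $\eta\in(0,1)$ and $\Lambda>1$. There are $c,C,d_0>0$ such that, whenever $A\le\Lambda\sigma$, $d\ge d_0$ and $w$ is real with $|w|\le(1-\eta)\omega$, some polynomial $p$ of degree less than $d$ satisfies
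$$
|e^{iw\xi}-p(\xi)|\le Ce^{-cd}e^{Q(\xi)}\qquad\text{for all }\xi\in\R .
$$
\end{lem}

\paragraph{Proof}
Let $l>\Lambda$ be an integer and $s\in(0,1)$, both to be chosen. Define $\sigma=r_0<r_1<\dots<r_l=A$ by $m(r_i)=id/l$. With $j=\lfloor d/l\rfloor$ and $T_j$ the Chebyshev polynomial of degree $j$, set
$$
\Pi(z)=\prod_{i=1}^lT_j(z/r_i).
$$
Recall that $\sinh(j\G_r(z))\le|T_j(z/r)|\le e^{j\G_r(z)}$. Since $\G_r$ is nonincreasing in $r$, on the real line we have
$$
\log|\Pi|\le\frac dl\sum_{i=1}^l\G_{r_i}\le U\le Q .
$$

Let $y_0=s\sigma$, and let $\Gamma$ be the positively oriented boundary of the strip $|\Im z|\le y_0$. On $\Gamma$, \eqref{eq:green-lower} gives $\G_{r_i}(z)\ge(1-s^2)y_0/r_i\ge(1-s^2)s/\Lambda$. So $|T_j(z/r_i)|\ge\frac14e^{j\G_{r_i}(z)}$ there when $d$ is large. Comparing a sum with an integral, we also have
$$
\frac dl\sum_{i=1}^l\frac1{r_i}\ge\omega-\frac d{l\sigma}\ge\Big(1-\frac\Lambda l\Big)\omega .
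$$
Choose $l$ and $s$, and then $d_0$, so that $(1-s^2)(1-\Lambda/l)(j-2)l/d\ge1-\eta/2$ for $d\ge d_0$. Writing $j=2+(j-2)$, we obtain
$$
|\Pi(z)|\ge4^{-l}\,e^{2\G_A(z)}\,e^{(1-\eta/2)\omega y_0}\qquad\text{for }z\in\Gamma .
$$

Let $p$ interpolate $e^{iwz}$ at the zeros of $\Pi$, which are real, counted with multiplicity. Its degree is less than $d$. Hermite's remainder formula on a rectangle, whose width we let tend to infinity, gives for real $\xi$
$$
e^{iw\xi}-p(\xi)=\frac{\Pi(\xi)}{2\pi i}\int_\Gamma\frac{e^{iwz}}{\Pi(z)(z-\xi)}\ud z .
$$
On $\Gamma$ we have $|e^{iwz}|\le e^{(1-\eta)\omega y_0}$ and $|z-\xi|\ge y_0$. Moreover $\int_\Gamma e^{-2\G_A}|\mathrm dz|\le8A$ by \eqref{eq:green-lower}. The remainder is therefore at most
$$
e^{Q(\xi)}\,\frac{4^{l+1}\Lambda}{\pi s}\,e^{-\eta\omega y_0/2},
$$
and $\omega y_0\ge sd/\Lambda$. \cqfd

\subsection{Proof of Theorem~\ref{thm:nofloor}}\label{sec:proof-nofloor}

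In this proof and in that of Theorem~\ref{thm:transition}, $c$ and $C$ denote positive constants that depend only on $\delta$ and may change from line to line. We may assume that $\tau$ is large, since otherwise the statements are trivial for $C$ large.

\paragraph{Large thresholds.}
By the Chernoff bound, there is $c_1=c_1(\delta)>0$ such that a Poisson variable $X$ with mean $\lambda$ satisfies
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\po(X\le\tau)&\le e^{-c_1\tau}&&\text{if }\lambda\ge(1+\delta/2)\tau,\\
\po(X>\tau)&\le e^{-c_1\tau}&&\text{if }\lambda\le(1-\delta)\tau .
\end{aligned}
\end{equation}
Choose $u_0\ge2/c_1$ such that $(1+\delta)B(u)\ge(1+\delta/2)u$ for $u\ge u_0$.

If $\tau>u_0L$, take $\hat N=\sum_{x>\tau}\tilde n_x$. Consider the species that either have rate at least $(1+\delta)b_*$ and are not counted, or have rate below $(1-\delta)b_*$ and are counted. Since $b_*<\tau$, \eqref{eq:chernoff} bounds their expected number by $Ne^{-c_1\tau}$. Markov's inequality gives the result.

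\paragraph{Choice of the parameters.}
From now on $\tau\le u_0L$, so $k$ is large as well. Apply Section~\ref{sec:potential} with
$$
d=2\tau,\qquad\sigma^2=4(1-\eta)L,\qquad 0<\eta\le1/2 .
$$
Then $A\le C\sigma$. We have $b_*=(\tau^2/L)\beta(\tau/L)$, where $\beta(u)=B(u)/u^2$ extends to a positive continuous function on $[0,2u_0]$. By Lemma~\ref{lem:potential}$(i)$, $\omega^2/b_*$ therefore tends to $1$ uniformly as $\eta\to0$. Fix $\eta=\eta(\delta)$ so that
\begin{equation}\label{eq:eta}
(1-\delta)b_*\le\omega^2,\qquad(1+3\eta)^2\omega^2\le(1+\delta)b_* .
\end{equation}
Set $r=\eta\sigma$, $\Delta=\eta\omega$, $w_1=(1+2\eta)\omega$ and $\eps_0=e^{-\Delta r/2}$. Then $\Delta r\ge\eta^2d\sigma/A\ge c\tau$.

\paragraph{A kernel that nearly reproduces polynomials.}
Consider the Gaussian-windowed sinc kernel
$$
\kappa(\xi)=\frac{\sin(w_1\xi)}{\pi\xi}\,e^{-\Delta\xi^2/(2r)}\,\ind\{|\xi|\le r\}.
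$$
Let $p$ have degree at most $d$, and put $\varphi(z)=p(z)e^{-\Delta z^2/(2r)}$. Let $\Gamma_\pm$ be the path made of two segments that goes from $-r$ to $r$ through $\pm ir$. By the residue theorem,
$$
\int p\kappa\ud\xi-p(0)=\frac1{2\pi i}\int_{\Gamma_+}\varphi(z)e^{iw_1z}\frac{\ud z}z-\frac1{2\pi i}\int_{\Gamma_-}\varphi(z)e^{-iw_1z}\frac{\ud z}z .
$$
On $\Gamma_\pm$ we have $r/\sqrt2\le|z|\le r$ and $\Re z^2=r^2-2r|\Im z|$. Lemma~\ref{lem:potential}$(iii)$ gives $|p(z)|\le\|p\|_Qe^{(w_1-\Delta)|\Im z|}$ there. Hence $|\varphi(z)e^{\pm iw_1z}|\le\eps_0\|p\|_Q$ on $\Gamma_\pm$, and
$$
\left|p(0)-\int p\kappa\ud\xi\right|\le2\eps_0\|p\|_Q .
$$
By the Hahn--Banach and Riesz theorems, there is a real measure $\gamma'$ on $[-A,A]$ with $\int e^Q\ud|\gamma'|\le2\eps_0$ such that $\gamma=\kappa\ud\xi+\gamma'$ satisfies $\int p\ud\gamma=p(0)$ for all $p$ of degree at most $2\tau$. Define
$$
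g(\lambda)=\int\cos(\xi\sqrt\lambda)\ud\gamma(\xi),\qquad\hat N=\hat N_g .
$$
Expanding the cosine shows that $g(\lambda)=1+O(\lambda^{\tau+1})$.

\paragraph{Bias.}
Without the indicator, the Fourier transform of $\kappa$ at $w$ would be $\chi(w)=\po(|w+\sqrt{\Delta/r}\,Z|\le w_1)$, where $Z$ is standard normal. Inserting the indicator changes it by at most $2\eps_0/(\pi\Delta r)\le\eps_0$. So $|g(w^2)-\chi(w)|\le3\eps_0$ for real $w$. The Gaussian tail bound gives $\chi(w)\le\eps_0$ for $|w|\ge w_1+\Delta$, and $\chi(w)\ge1-2\eps_0$ for $|w|\le w_1-\Delta$. With \eqref{eq:eta} and $0\le\chi\le1$, we get for all $\lambda\ge0$
\begin{equation}\label{eq:step}
\ind\{\lambda\ge(1+\delta)b_*\}-5\eps_0\ \le\ 1-g(\lambda)\ \le\ \ind\{\lambda\ge(1-\delta)b_*\}+5\eps_0 .
\end{equation}

\paragraph{Fluctuations.}
Apply Proposition~\ref{prop:weights}$(ii)$ to $\cos(\xi\sqrt\lambda)$ and integrate in $\xi$. Since $\xi^2/8\le\sigma^2/8+Q(\xi)$ and $\int e^Q|\kappa|\le2rw_1/\pi\le Cd$, we obtain
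$$
\sup_x|g_x|\le e(1+A)\,e^{\sigma^2/8}\int e^Q\ud|\gamma|\le CL^{3/2}k^{(1-\eta)/2}.
$$
By Hoeffding's inequality, $|\sum_i(g_{X_i}-g(\lambda_i))|\le k^{-\eta/4}\max(N,k)$ except with probability at most $2\exp(-ck^{\eta/2}/L^3)$. Because $\tau\le u_0L$, this probability and $k^{-\eta/4}$ are both at most $Ce^{-c\tau}$, and so is $\eps_0$. Proposition~\ref{prop:weights}$(i)$ and \eqref{eq:step} complete the proof. \cqfd

\subsection{From approximation to minimax lower bounds}

For $\eta>0$, let $M=k^{1/2+\eta}$ and
$$
\h=\Big\{h=\sum_{x>\tau}h_xP_x:\ \sum_{x>\tau}h_x^2/x^3\le M^2\Big\}.
$$
Every $h\in\h$ is entire and vanishes to order at least $\tau+1$ at the origin. Since $|h_x|\le Mx^2$, it satisfies
\begin{equation}\label{eq:growth}
|h(z)|\le M(1+|z|)^2e^{|z|-\Re z}\qquad\text{for }z\in\C .
\end{equation}

\begin{lem}\label{lem:duality}
Let $b,\eps>0$, and suppose that $\sup_{\lambda\ge b}|1-h(\lambda)|>\eps$ for every $h\in\h$. Put $K=1$ if $b\le\tau$ and $K=e^b$ otherwise. Then
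$$
\Risk_k(b,\tau)\ge\frac\eps2\left(1-5\sqrt K\,k^{-\eta/2}\right)-k^{-1/2}.
$$
\end{lem}

\paragraph{Proof}
Let $\mathcal M$ be the space of finitely supported signed measures on $[b,\infty)$, and write $\|\mu\|_*^2=\sum_{x>\tau}x^3f_\mu(x)^2$.

Suppose that $\mu(\R)\le\eps\|\mu\|+M\|\mu\|_*$ for all $\mu\in\mathcal M$. Embed $\mathcal M$ in $\mathcal M\times\ell^2$ by $\mu\mapsto(\mu,(x^{3/2}f_\mu(x))_{x>\tau})$. By the Hahn--Banach theorem, $\mu\mapsto\mu(\R)$ extends to a linear functional on the product that has norm at most $\eps$ on the first factor and at most $M$ on the second. Its second part is given by a sequence $(h_x/x^{3/2})$, which defines some $h\in\h$. Evaluating at point masses gives $|1-h(\lambda)|\le\eps$ for all $\lambda\ge b$, a contradiction. Hence there is $\mu\in\mathcal M$ with $\|\mu\|=1$ and $\mu(\R)>\eps+M\|\mu\|_*$. In particular
$$
\mu(\R)>\eps,\qquad\|\mu\|_*<1/M .
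$$

Let $\nu_0$ be the probability measure that puts mass $1/2$ at $b$ and spreads mass $1/2$ over the integers $j>b$ proportionally to $j^{-2}$. For $x>b$ we have $f_{\nu_0}(x)\ge P_x(x)/(4x^2)\ge x^{-5/2}/(4e)$. For $x\le b$ we have $f_{\nu_0}(x)\ge e^{-b}/2$. Thus $f_{\nu_0}(x)\ge1/(11Kx^3)$ for all $x>\tau$.

Put $\alpha=k^{-\eta}$. We may assume that $\alpha<1/2$, as the claim is otherwise trivial. With $\mu=\mu_+-\mu_-$ the Jordan decomposition, set
$$
\nu_\pm=(1-2\alpha)\mu_\pm+\alpha\nu_0,\qquad m_\pm=\nu_\pm(\R)\le1-\alpha .
$$
Consider the two priors under which $N$ is binomial with parameters $(k,m_\pm)$ and $\nu=\nu_\pm/m_\pm$, and let the corruption delete the counts $x\le\tau$. The data are then a function of $k$ independent variables with common law $f_\pm$ on $\{0\}\cup\{x>\tau\}$, where $f_\pm(x)=f_{\nu_\pm}(x)$ for $x>\tau$ and $f_\pm(0)\ge\alpha$. The value $0$ stands for a species that is absent, unseen or deleted.

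By the Cauchy--Schwarz inequality, $|f_+(0)-f_-(0)|^2\le2\|\mu\|_*^2$. Hence
$$
\chi^2(f_+,f_-)\le\frac{11K+2}{\alpha}\,\|\mu\|_*^2\le13K\,k^{-1-\eta}.
$$
By Pinsker's inequality, the total variation distance $D$ between the two laws of the data is at most $\sqrt{k\chi^2/2}\le3\sqrt K\,k^{-\eta/2}$. Every estimator satisfies
$$
\E_+|\hat N-km_+|+\E_-|\hat N-km_-|\ge k(m_+-m_-)(1-D)\ge k(1-2\alpha)\eps(1-D).
$$
Since $\E_\pm|N-km_\pm|\le\sqrt k$, the lemma follows. \cqfd

\subsection{Proof of Theorem~\ref{thm:transition}}

For $(i)$, project the estimator of Theorem~\ref{thm:nofloor} onto $[0,k]$. When all the rates are at least $(1+\delta)b_*$, both $N((1\pm\delta)b_*)$ equal $N$. The normalized expected error is then at most $2Ce^{-c\tau}$.

We turn to $(ii)$, with $u_0$ as in Section~\ref{sec:proof-nofloor}. Suppose first that $\tau>u_0L$. Compare the empty community with that of $k$ species of rate $b\le(1-\delta)\tau$, the counts $x\le\tau$ being deleted. By \eqref{eq:chernoff}, the two laws of the data are within total variation distance $ke^{-c_1\tau}\le e^{-c_1\tau/2}$. Hence $\Risk_k(b,\tau)\ge\frac12(1-e^{-c_1\tau/2})$.

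Now let $\tau\le u_0L$, with $\tau$ large. Apply Section~\ref{sec:potential} with
$$
d=2\tau-6,\qquad\sigma^2=4(1+4\eta)L,
$$
so that $A\le C\sigma$ and $Me^{-\sigma^2/8}=k^{-\eta}$. Put $w_0=(1-\eta)\omega$ and $b_0=w_0^2$. By the continuity argument that led to \eqref{eq:eta}, we can fix $\eta=\eta(\delta)$ so that $b_0\ge(1-\delta)b_*\ge b$ for all large $\tau$. We also have $b_0<\omega^2<d/2<\tau$. As $\Risk_k(b,\tau)\ge\Risk_k(b_0,\tau)$, it suffices to treat $b_0$.

Let $h\in\h$ satisfy $\sup_{\lambda\ge b_0}|1-h(\lambda)|\le1$. We show that $h(b_0)$ is small. The function $H(w)=w^{-8}h(w^2)$ is entire and vanishes to order at least $d$ at the origin. By \eqref{eq:growth},
$$
|H(w)|\le4M|w|^{-4}e^{2(\Im w)^2}\qquad\text{for }|w|\ge1 .
$$
Let $\gamma(\xi)=\frac1{2\pi}\int_\R H(w)e^{-iw\xi}\ud w$. Moving the line of integration to $\Im w=-\xi/4$ gives
$$
|\gamma(\xi)|\le64M|\xi|^{-3}e^{-\xi^2/8}\qquad\text{for }|\xi|\ge4 .
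$$
Therefore $H(w)=\int e^{iw\xi}\gamma(\xi)\ud\xi$, and the moments of $\gamma$ of order less than $d$ vanish. Using Plancherel's identity on $|\xi|\le\sigma$ and the last display on $|\xi|>\sigma\ge4$, we get
$$
\int e^Q|\gamma|\ud\xi\le\sqrt{\sigma/\pi}\,\|H\|_{L^2(\R)}+4k^{-\eta}.
$$
Subtracting the polynomial of Lemma~\ref{lem:approx} from $e^{iw\xi}$ does not change the integral against $\gamma$. Hence
\begin{equation}\label{eq:selfimprove}
\max_{[-w_0,w_0]}|H|\le Ce^{-c\tau}\left(\sqrt\sigma\,\|H\|_{L^2(\R)}+1\right).
\end{equation}

Let $S=w_0^8\max_{[-w_0,w_0]}|H|$. For real $|w|\ge w_0$ we have $|H(w)|\le2|w|^{-8}$, so $w_0^8\|H\|_{L^2(\R)}\le\sqrt{2w_0}\,(S+1)$. Moreover $\sigma w_0\le d\le2\tau$ and $w_0^8\le\tau^4$. Thus \eqref{eq:selfimprove} gives
$$
S\le Ce^{-c\tau}\left(2\sqrt\tau\,(S+1)+\tau^4\right).
$$
For large $\tau$ this implies $|h(b_0)|\le S\le Ce^{-c\tau}$.

We have shown that $\sup_{\lambda\ge b_0}|1-h(\lambda)|>1-Ce^{-c\tau}$ for every $h\in\h$. Lemma~\ref{lem:duality}, with $K=1$, yields
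$$
\Risk_k(b_0,\tau)\ge\tfrac12-Ce^{-c\tau}-3k^{-\eta/2}-k^{-1/2}.
$$
The last two terms are at most $Ce^{-c\tau}$ because $\tau\le u_0L$. \cqfd

\subsection{Proof of Theorem~\ref{thm:exponent}}

\paragraph{Upper bound.}
Fix $\tau\in\mathcal T$. For $t\in\mathcal T$ with $t\ge\tau$, a $\tau$-corruption is also a $t$-corruption, so $\hat N_t=N-\sum_ig^{(t)}_{X_i}$. By Proposition~\ref{prop:floor} and Hoeffding's inequality,
$$
\po\left(|\hat N_t-N|>2k\eps_t\right)\le2e^{-L^2/162}.
$$
By \eqref{eq:budget}, $a\le L/2$. So $\mathcal T$ has at most $L$ elements, and $\eps_\tau\ge2e^{-a}\ge k^{-1/2}$. For $k\ge k_0$, the event
$$
\left\{|\hat N_t-N|\le2k\eps_t\ \text{ for all }t\in\mathcal T,\ t\ge\tau\right\}
$$
thus fails with probability at most $2Le^{-L^2/162}\le\eps_\tau$.

On this event $\tau$ satisfies the condition that defines $\hat\tau$, because $\eps_t$ increases with $t$. Hence $\hat\tau\le\tau$ and $|\hat N_{\hat\tau}-\hat N_\tau|\le4k\eps_\tau$, which gives $|\hat N_{\rm ad}-N|\le6k\eps_\tau$. Off this event the error is at most $k$. The normalized expected error is therefore at most $7\eps_\tau$, and $(i)$ is proved.

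Under the assumptions of $(ii)$, we have $a\sim2\sqrt{bL}\to\infty$ and $2\tau/a\to\rho$. So $(i)$ gives the upper bound in $(ii)$, for $\hat N_{\rm ad}$ and hence for $\Risk_k(b,\tau)$.

\paragraph{Lower bound.}
Fix $\eta>0$ and set $L_1=(1+6\eta)L$ and
$$
R=\tfrac12\sqrt{L_1/b},\qquad a_1=2\sqrt{bL_1},\qquad a_2=a_1+\frac{3\tau}{(R-1)^2},\qquad
\eps=\frac{e^{-a_2\psi(2\tau/a_2)}}{10^4\,a_1}.
$$
Then $R\to\infty$, $a_1\to\infty$ and $a_2\sim a_1=o(L)$. In particular $k^{-\eta}\le\eps\le1/2$ for large $k$, and in fact $\eps=k^{-o(1)}$.

Suppose that some $h\in\h$ satisfies $|1-h|\le\eps$ on $[b,\infty)$. The function $\Phi(z)=1-h(b(1-z^2))$ is even and entire, and $|\Phi|\le\eps$ on the imaginary axis. For $\lambda=b(1-z^2)$ and $\Re z\ge0$, we have $|\lambda|-\Re\lambda\le2b(\Re z)^2$ and $1+|\lambda|\le(1+b)|1+z|^2$. So \eqref{eq:growth} gives, for large $k$,
$$
|\Phi(z)|\le2M(1+b)^2|1+z|^4e^{2b(\Re z)^2}\le\eps\,|1+z|^4e^{L_1/2+2b(\Re z)^2}.
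$$
On the line $\Re z=R$ the last exponent equals $L_1=a_1R$. The function $\Phi(z)(1+z)^{-4}e^{-a_1z}$ is bounded in the strip $0\le\Re z\le R$ and has modulus at most $\eps$ on both edges. The Phragm\'en--Lindel\"of principle and the evenness of $\Phi$ give
$$
|\Phi(z)|\le\eps(1+|z|)^4e^{a_1|\Re z|}\qquad\text{for }|\Re z|\le R .
$$
Cauchy's inequality on circles of radius $1/a_1$ then yields
$$
|\Phi'(z)|\le81e\,a_1\eps\,|1+z|^4e^{a_1\Re z}\qquad\text{for }0\le\Re z\le R-1 .
$$

Now $\Phi(z)=1+O((z-1)^{\tau+1})$, so $\Phi'$ vanishes to order at least $\tau$ at $z=1$. The function $\phi(z)=(1-z)/(1+z)$ has modulus $1$ on $\Re z=0$. On $\Re z=R-1$ its modulus is at least $(R-2)/R\ge e^{-3/(R-1)}$ for large $k$. Hence $\Phi'(z)\phi(z)^{-\tau}(1+z)^{-4}e^{-a_2z}$ is holomorphic and bounded in the strip $0\le\Re z\le R-1$, with modulus at most $81e\,a_1\eps$ on both edges. By the same principle, for $z\in[0,1)$,
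$$
|\Phi'(z)|\le16\cdot81e\,a_1\eps\,e^{a_2z-2\tau\artanh z}\le16\cdot81e\cdot10^{-4}<\tfrac12,
$$
where we used \eqref{eq:psi} and the definition of $\eps$. This contradicts $\Phi(1)=1$ and $|\Phi(0)|\le\eps\le1/2$.

Lemma~\ref{lem:duality} therefore applies, with $K\le e^b=k^{o(1)}$. It gives $\Risk_k(b,\tau)\ge\eps/3$ for large $k$, so that
$$
\limsup_{k\to\infty}\frac{-\log\Risk_k(b,\tau)}{\sqrt{bL}}\le2\sqrt{1+6\eta}\ \psi\!\left(\frac\rho{\sqrt{1+6\eta}}\right).
$$
Letting $\eta\to0$ completes the proof. \cqfd

\end{document}
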